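# Cover It in System F! Minimal Type Annotations up to Polymorphically Used Binders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A printed term should carry enough type annotations to determine the original, and few others. For rank-one polymorphism this is a covering problem, thanks to most general typings. We study System F with explicit type abstractions and placeholders for omitted type arguments, where most general typings fail and type reconstruction is undecidable. Call a λ-binder *critical* if, roughly, the term instantiates a quantifier of its type. We prove that, once the critical binders are annotated, the correct printings are exactly the hitting sets of a family computable in polynomial time. This yields a polynomial-time printer that is minimal apart from those binders, and a parser that runs in time polynomial in the original term. The exception is necessary. Over a fixed signature, every computable printer spends at least $k$ annotations on some term that has $k$ critical binders and needs no annotation. Unless NP ⊆ P/poly, so does every printer whose output can be parsed in polynomial time.

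**Keywords:** Correct printing · Type annotations · System F · Partial type reconstruction · Second-order unification

## 1 Introduction

About forty years ago, Boehm [3] showed that the types left out of a System F term cannot in general be put back. A pretty printer seems to have an easier job, since it starts from a typed term and chooses what to leave out. It should choose so that only one typed term fits its output, and it should leave out as much as it can.

For the rank-one polymorphism of Isabelle, Smolka, Blanchette et al. [2, 21] gave an algorithm for this task. Every type variable in the most general typing of the erased term must be *covered* by an annotation, and annotations are deleted for as long as this remains true. Kappelmann et al. [12] specified the problem, proved the algorithm complete and minimal, and mechanized the proofs. They also identify a gap. More expressive languages often lack most general typings, their annotation criteria are typically tied to a particular inference algorithm, and the work on these criteria does not address minimality.

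We address this gap for impredicative System F, in the syntax where every Λ is kept and an omitted type argument leaves a placeholder (§2). As in rank one, a printing is correct if it has exactly one well-typed completion, so the specification mentions no inference algorithm. We single out the *critical* binders of a typed term, a syntactic approximation of those used polymorphically (§3), and prove the following.

1. **Coverage survives** (§4). From a typed term one can compute, in polynomial time, a family of sets of annotation sites. Every correct printing meets each set. Conversely, every printing that meets each set and annotates the critical binders is correct.
2. **Printing and parsing are tractable** (§4). Reverse greedy deletion gives a printing from which no annotation can be removed, except possibly on a critical binder. Exhaustive search exceeds the optimum by at most one annotation per critical binder. These printings can be parsed in time polynomial in the original term.
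3. **The loss is optimal in the worst case** (§5). Over a fixed signature, no computable printer loses less. In particular, minimal printing is computable in polynomial time with no critical binder, and uncomputable with one. Unless NP ⊆ P/poly, the same loss is forced on every polynomial-time parser, however its printer works.

Rank-one terms have no critical binders, so the completeness and minimality theorems of [12] are a special case. Our proofs have not been mechanized.

## 2 Syntactic Preliminaries

### 2.1 Types

We fix a set of type constructors $\kappa$ with arities, among them the binary $\to$. *Types* are given by

$$\sigma ::= \alpha \mid \kappa(\sigma_1,\dots,\sigma_n) \mid \forall\alpha.\,\sigma$$

and are taken up to renaming of bound type variables (*tyvars*). A type is *over* a set $\Delta$ if its free tyvars lie in $\Delta$. We write $\rho[\tau/\alpha]$ for capture-avoiding substitution. A type $\tau$ *occurs in* $\sigma$ if $\sigma=\rho[\tau/\beta]$ for some $\rho$ in which $\beta$ is free. In particular, every type occurs in itself. A *signature* gives each constant $c$ a closed type.

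### 2.2 Terms

Let $\xi,\zeta$ range over types and the symbol $\bot$, which marks a missing annotation. *Terms* are given by

$$t ::= x_\xi \mid c_\xi \mid (t_1\,t_2)_\xi \mid (\lambda x_\zeta.\,t)_\xi \mid (\Lambda\alpha.\,t)_\xi \mid (t[\zeta])_\xi .$$

The places of $\xi$ and $\zeta$ are the *own sites* of the subterm. Thus there is a site for each subterm, each λ-binder and each type argument. A site is *annotated* if it holds a type. In examples we omit $\bot$ subscripts.

Whole terms are closed, and their binders have distinct names. As in [12], free variables and free tyvars can be treated as constants and nullary type constructors. For a subterm occurrence $t$, let $\Delta_t$ be the set of tyvars bound by a Λ strictly above it. Annotations at the own sites of $t$ must be over $\Delta_t$. The size $|t|$ counts all symbols, including annotations and the declared types of the constants that occur.

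A term is *typed* if all its sites are annotated and the following rules hold, where $\mathrm{tp}(t)$ is the annotation at the top of $t$:

- a variable carries the type of its binder, and a constant its declared type;
- $\mathrm{tp}(t_1)=\mathrm{tp}(t_2)\to\mathrm{tp}(t_1\,t_2)$;
- $\mathrm{tp}(\lambda x_\sigma.\,t)=\sigma\to\mathrm{tp}(t)$ and $\mathrm{tp}(\Lambda\alpha.\,t)=\forall\alpha.\,\mathrm{tp}(t)$;
- in $t[\tau]$, we have $\mathrm{tp}(t)=\forall\alpha.\rho$ and $\mathrm{tp}(t[\tau])=\rho[\tau/\alpha]$ for some $\rho$.

The eigenvariable condition follows from the scoping convention.

For a typed term $u$ and a set $P$ of its sites, $u|P$ is obtained by writing $\bot$ at all other sites. We call $u|P$ a *printing* of $u$, and $u$ a *completion* of $u|P$.

## 3 The Problem of Correct Printing in System F

**Def 1.** A printing of $u$ is *correct* if $u$ is its only completion. We let $\mathrm{opt}(u)$ be the least number of annotations in a correct printing of $u$.

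In rank one this is the strong correctness of [12], shown there to be equivalent to the formulation by most general completions. Adding annotations of $u$ to a correct printing keeps it correct.

The rank-one coverage test depends only on the erased term and the set of annotated sites. No such test can work in System F. With constants $\mathsf{any}:\forall\alpha.\alpha$ and $0:\mathsf{nat}$, consider

$$\big((\Lambda\alpha.\ \lambda z_\alpha.\ \mathsf{any}[\bot])[\bot]\ \ 0\big)_\tau .$$

The outer type argument must be $\mathsf{nat}$, so the inner one is a type $\rho$ with $\rho[\mathsf{nat}/\alpha]=\tau$. For $\tau=\mathsf{bool}$ there is one completion. For $\tau=\mathsf{nat}$ there are two, with $\rho=\mathsf{nat}$ and $\rho=\alpha$, and neither is an instance of the other. The test must therefore inspect the intended types. It must also set some binders aside.

**Def 2.** A variable $x$ is *critical* in a typed term $u$ if $u$ has a subterm $t[\tau]$ such that $x$ is free in $t$ and $\mathrm{tp}(t)$ occurs in the type of $x$. We write $\mathrm{Crit}(u)$ for the set of binder sites of critical variables, and $\mathrm{crit}(u)$ for its size.

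For example, let $x$ have type $\sigma=\forall\alpha.\,\alpha\to\alpha$. Then $x$ is critical in $\lambda x.\,x[\mathsf{nat}]\,0$, but not in $\lambda x.\,\mathsf{id}[\sigma]\,x$. The definition refers only to the intended term $u$. Other completions of a printing may have other critical variables.

In §4 we construct a family $\mathcal C(u)$ of sets of sites. The *reverse greedy printer* then works as in rank one:

> Start with a set $P\supseteq\mathrm{Crit}(u)$ such that $u|P$ is correct, for instance all sites. While there is a site $p\in P\setminus\mathrm{Crit}(u)$ such that every set in $\mathcal C(u)$ containing $p$ also contains another site of $P$, delete such a $p$ from $P$. Return $u|P$.

## 4 Coverage Beyond Rank One

### 4.1 The statements of the main results

**Thm 3 (Coverage).** Let $u$ be a typed term with $N$ sites. In time polynomial in $|u|$ one can compute a family $\mathcal C(u)$ of at most $N$ sets of sites such that, for every set $P$ of sites:

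1. if $u|P$ is correct, then $P$ meets every set in $\mathcal C(u)$;
2. if $P$ meets every set in $\mathcal C(u)$ and contains $\mathrm{Crit}(u)$, then $u|P$ is correct.

**Corollary 4 (Printing).** Each of the following produces a correct printing of $u$ that annotates all critical binders.

1. The reverse greedy printer runs in polynomial time. If it returns $u|P$, then every $Q\subseteq P$ with $u|Q$ correct contains $P\setminus\mathrm{Crit}(u)$. So its output is minimal when $\mathrm{crit}(u)=0$.
2. A polynomial-time printer uses at most $\mathrm{crit}(u)+(1+\ln N)\,\mathrm{opt}(u)$ annotations.
3. A computable printer uses at most $\mathrm{crit}(u)+\mathrm{opt}(u)$ annotations.

*Proof.* Reverse greedy deletion preserves the hypothesis of Thm 3(2). When it stops, each non-critical $p\in P$ is the only site of $P$ in some set of $\mathcal C(u)$, so $p\in Q$ by Thm 3(1).

By Thm 3(1), $\mathcal C(u)$ has a hitting set of size $\mathrm{opt}(u)$. The greedy algorithm finds a hitting set at most $1+\ln N$ times larger than the smallest [5], and exhaustive search finds the smallest. Add $\mathrm{Crit}(u)$ in both cases. ∎

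**Thm 5 (Parsing).** There is an algorithm with the following behavior. Given a term $s$ with a completion $u$ whose critical binders are all annotated in $s$, it runs in time polynomial in $|u|$. It returns $u$ if $s$ has no other completion, and reports ambiguity otherwise.

Moreover, for terms $s$ in which every λ-binder is annotated, the existence of a completion is decidable in time polynomial in $|s|$.

To recover the rank-one setting, write each polymorphic constant as $c[\bot]\cdots[\bot]$, with one placeholder for each tyvar of its type. Type applications then have closed operands, so no binder is critical. The typing constraints are first-order, so allowing System F types does not affect uniqueness. Starting the printer from the sites of the original term gives a minimal correct printing in the sense of [12].

The idea of the proofs is that, although the *completions* of a subterm need not have a most general element, its *types* are the instances of a single pattern. We represent these patterns by graphs (§4.2) and compute them bottom-up (§4.3). Information is lost in only two ways: an unknown disappears from the pattern, or a type argument coincides with part of an unknown, as in the example of §3. Each loss contributes one set to $\mathcal C(u)$ (§4.4).

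### 4.2 Type graphs

A *type graph* over $\Delta$ is a finite acyclic directed graph with a list of *roots*, from which all nodes are reachable. Each node is one of the following:

- a *symbol*, labeled by a constructor with the corresponding ordered children, or by a tyvar of $\Delta$ with none;
- a *∀-node*, with one child;
- a *reference*, which is a leaf pointing to a ∀-node;
- a *hole* $n$, which is a leaf with a set $S(n)$ of ∀-nodes, its *scope*.

Pointers are not edges. A leaf *mentions* $b$ if it points to $b$ or has $b$ in its scope. We require that $b$ then *dominates* the leaf, meaning that every path from a root to the leaf contains $b$. Paths include their endpoints and may be trivial. The syntax tree of a type is a type graph without holes.

We use ∀-nodes as tyvars. A *valuation* $\theta$ gives each hole $n$ a type over $\Delta\cup S(n)$. It extends to all nodes: symbols are interpreted as themselves, a reference to $b$ has value $b$, and a ∀-node $b$ with child $n$ has value $\forall b.\,\theta(n)$. Holes can be valued independently, and each has at least two possible values. We use two further facts.

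**(G1)** *If a ∀-node $b$ is free in $\theta(n)$, then $b\ne n$ and $b$ dominates $n$.* Indeed, some path from $n$ to a leaf mentioning $b$ avoids $b$, so no path from a root to $n$ can avoid it. In particular, the values of roots are over $\Delta$.

**(G2)** *Two valuations agree at $n$ iff they agree at all holes reachable from $n$.* This follows by induction, since $\forall b.\rho=\forall b.\rho'$ implies $\rho=\rho'$.

The next lemma is a form of pattern unification [16] on graphs, in the manner of [6, 20].

**Lemma 6 (Unification).** Let $r,r'$ be roots of $G$. In polynomial time one can either establish that no valuation has $\theta(r)=\theta(r')$, or compute a type graph $G'$ that is a quotient $n\mapsto[n]$ of $G$ and satisfies the following.

- The holes of $G'$ are the classes consisting only of holes.
- The valuations $\theta$ of $G$ with $\theta(r)=\theta(r')$ correspond bijectively to the valuations of $G'$. The value at $[n]$ is $\theta(n)$ with each free ∀-node $b$ renamed to $[b]$, and this renaming is injective.

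*Proof.* Let $\sim$ be the least equivalence that contains $(r,r')$ and is *closed downward*: if two equivalent nodes have the same constructor, or are both ∀-nodes, then their corresponding children are equivalent. Let $G'$ be the quotient. We check that:

(a) $G'$ is acyclic;

(b) the non-holes in each class have the same kind and label and, if they are references, point to equivalent ∀-nodes.

A class containing a non-hole inherits its kind, label and pointer. The other classes are holes. Say that $[b]$ is *allowed* at a leaf $C$ of $G'$ if

- $[b]$ dominates $C$, and
- for every hole $n$ of $G$ such that some path from $[n]$ to $C$ avoids $[b]$, the scope $S(n)$ contains a node equivalent to $b$.

The scope of a hole of $G'$ consists of the ∀-nodes allowed at it. Finally, we check that:

(c) every reference of $G'$ points to a ∀-node allowed at it.

The algorithm fails if a check fails. Otherwise $G'$ is a type graph. All of this takes polynomial time.

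Suppose that (a) holds, so no path of $G$ contains two equivalent nodes. For a valuation $\theta$, let $\hat\theta(n)$ be $\theta(n)$ with each free ∀-node $b$ renamed to $[b]$. By (G1), these nodes lie on every path from a root to $n$, so the renaming is injective. If $n$ is the child of a ∀-node $b$, taking a path through $b$ shows that no capture occurs, and hence

$$\hat\theta(b)=\forall[b].\ \hat\theta(n). \tag{1}$$

Now let $\theta(r)=\theta(r')$. The *shape* of a type is its syntax tree with all tyvars identified. Having values of the same shape is a downward closed equivalence containing $(r,r')$, so it contains $\sim$. Children have smaller shapes than their parents, which gives (a).

By (1), the relation "$n\sim m$ and $\hat\theta(n)=\hat\theta(m)$" is also a downward closed equivalence containing $(r,r')$. So $\hat\theta$ is constant on classes, which gives (b). Moreover, $\hat\theta$ satisfies the equations that define values in $G'$.

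If $[b]$ is free in $\hat\theta(C)$ for a leaf $C$, it is free in $\hat\theta(D)$ whenever some path from $D$ to $C$ avoids $[b]$. Taking for $D$ a root, or the class of a hole, shows that $[b]$ is allowed at $C$. Thus (c) holds, and $\hat\theta$ is a valuation of $G'$. It determines $\theta$.

Conversely, suppose that the checks succeed. Let $\eta$ be a valuation of $G'$ and $n$ a hole of $G$. If $[b]$ is free in $\eta([n])$, some path from $[n]$ to a leaf mentioning $[b]$ avoids $[b]$. Since $[b]$ is allowed at that leaf, $S(n)$ contains a node equivalent to $b$. This node is unique by (a). Renaming back therefore defines a valuation $\theta$ of $G$ with $\hat\theta(n)=\eta([n])$ on holes. By (1) and induction, this equation holds at all nodes. In particular, $\theta(r)=\theta(r')$. ∎

### 4.3 Typings and steps

Fix a term $s$ and a set of *declared* variables, whose binders are annotated in $s$. The other variables are *open*. Declared variables always get their annotated types.

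A *typing* of a subterm $t$ consists of a type for each open variable free in $t$ and a type for $t$, all over $\Delta_t$, such that $t$ can be completed with these types. Let $T(t)$ be the set of typings of $t$.

A *step* at $t$ is an instance of the typing rule for $t$. It consists of one such tuple of types for each immediate subterm (the *premises*) and a type for each own site of $t$, and it *yields* a tuple for $t$. A step is *admissible* if its premises are typings and it agrees with $s$ at the annotated own sites of $t$. Thus $T(t)$ is the set of tuples yielded by admissible steps. A completion has a typing and a step at every subterm.

**Lemma 7 (Locality).** A completion $u$ of $s$ is the only one iff $|T(s)|=1$ and, at every subterm $t$, the step of $u$ is the only admissible step that yields $u$'s typing of $t$.

*Proof.* If the conditions hold, induction from the root shows that every completion has the same typings and steps as $u$. Conversely, a second element of $T(s)$ gives a second completion. A second admissible step at $t$ gives a different way to complete $t$ with the same typing, and this can be substituted into $u$. ∎

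Suppose that each immediate subterm $t_i$ of $t$ has a graph $G_i$, with a root $r_x$ for each open free variable $x$ and a root $r_i$ for its type. We build a *step graph* $H_t$ over $\Delta_t$. It has a root for each own site of $t$. Its *outer roots* are the $r_x$ for the open variables free in $t$, and the root $r$ for the type of $t$. Old roots are kept, and new holes have empty scope, unless stated otherwise.

1. **Variable or constant.** For an open variable $x$, take one hole as both $r_x$ and $r$. Otherwise take the syntax tree of the declared type.
2. **$t_1\,t_2$.** Take the disjoint union of $G_1$, $G_2$ and a new hole $r$. Unify $r_1$ with a new node $r_2\to r$. Unify the two roots of each open variable free in both subterms.
3. **$\lambda x.\,t_1$.** Add the node $r=(r_x\to r_1)$. If $G_1$ has no root $r_x$, first create one: a syntax tree if $x$ is declared, and a hole otherwise.
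4. **$\Lambda\alpha.\,t_1$.** Fail if a leaf $\alpha$ is reachable from some $r_x$. Otherwise replace the root $r_1$ by a new ∀-node $r$ with child $r_1$. Turn the leaves $\alpha$ into references to $r$. Add $r$ to the scope of every hole that is reachable from no $r_x$.
5. **$t_1[\zeta]$.** Unify $r_1$ with a new ∀-node whose child is a new hole having that node in its scope. Call the result $G^\circ$, and let $b$ be its root for the type of $t_1$. If $b$ is reachable from some $r_x$, the construction is *stuck*. Otherwise add a new hole $q$ as the root for the type argument, and identify all references to $b$ with $q$. Delete $b$ from the graph and from all scopes, and make its child the root $r$.

These operations preserve the domination requirement. In case 4, the leaves that mention $r$ are reachable from no other root. In case 5, $b$ has no parent, so the paths from $r$ come from paths from $b$.

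In cases 1–4, the valuations of $H_t$ correspond bijectively to the steps whose premises are given by valuations of the $G_i$, and a failure means that there are none. Cases 1 and 3 are immediate, and case 2 is Lemma 6. In case 4, the rule requires that $\alpha$ be free in no $\theta(r_x)$. This says precisely that no leaf $\alpha$ is reachable from an $r_x$ and that $\alpha$ is not free in the value of any hole reachable from an $r_x$.

In case 5, the steps in question are the pairs $(\theta,\tau)$ of a valuation of $G^\circ$ and a type over $\Delta_t$. Several of them may give the same valuation of $H_t$.

**Lemma 8 (Type application).** In case 5, suppose that the construction is not stuck. Map $(\theta,\tau)$ to $\eta$, where $\eta(q)=\tau$ and $\eta(n)=\theta(n)[\tau/b]$ for the other holes $n$.

1. $\eta$ is a valuation of $H_t$, and its values at the outer roots form the tuple yielded by $(\theta,\tau)$.
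2. The preimages of a valuation $\eta$ are obtained by putting $\tau=\eta(q)$ and choosing, independently for each hole $n$ of $G^\circ$, a value with $\theta(n)[\tau/b]=\eta(n)$. The choice $\theta(n)=\eta(n)$ is always possible. There is another choice iff $b\in S(n)$ and $\tau$ occurs in $\eta(n)$. We then call $n$ *coincident*.

Suppose instead that the construction is stuck. Then:

3. If some valuation of $G^\circ$ gives the typing of $t_1$ in a completion $u$, then an open variable is critical in $u$.

*Proof.* Since $\tau$ is over $\Delta_t$, no ∀-node captures a tyvar of $\tau$. By induction, $\eta(n)=\theta(n)[\tau/b]$ at all nodes $n\neq b$ of $G^\circ$. Hence $\eta(r)$ is the instance of $\theta(b)$ at $\tau$, and $\eta(r_x)=\theta(r_x)$ by (G1). This proves (1).

For (2), a choice differs from $\eta(n)$ iff $b$ is free in it. Such a choice exists iff $b\in S(n)$ and $\tau$ occurs in $\eta(n)$.

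For (3), let $b$ be reachable from $r_x$. Since $b$ is a root, $\theta(b)$ has no free ∀-nodes, so $\theta(b)$ occurs in $\theta(r_x)$. These are the types of $t_1$ and $x$ in $u$, and $x$ is free in $t_1$. ∎

### 4.4 Proof of the coverage theorem

Declare exactly the critical variables of $u$, and run the construction bottom-up, ignoring all other annotations. Along with each graph we keep the valuation $\theta_u$ that gives the types of $u$. This valuation shows that the construction never fails. By Lemma 8(3), it never gets stuck.

Each hole $n$ also carries a set $L(n)$ of sites, its *label*, which is initially empty. We maintain labels and *emit* sets as follows.

- **(L1)** In a unification, a hole $C$ of the quotient gets the union of the labels $L(n)$ over all holes $n$ such that $C$ is reachable from $[n]$.
- **(L2)** In case 5, before forming $H_t$, consider each hole $n$ of $G^\circ$ that is coincident for the step of $u$. Emit $L(n)$ and replace $n$ by the syntax tree of $\theta_u(n)$, whose free ∀-nodes become references.
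- **(L3)** After forming $H_t$, add each own site of $t$ to the labels of all holes reachable from that site's root.
- **(L4)** Emit the label of every hole of $H_t$ that is reachable from no outer root. Let $G_t$ be the part of $H_t$ reachable from the outer roots, with only those roots.

At the end, emit the labels of the holes in the graph of the whole term. The family $\mathcal C(u)$ consists of all emitted sets.

Fix $P\supseteq\mathrm{Crit}(u)$ and put $s=u|P$. Call a hole *pinned* if its label meets $P$. A *$P$-valuation* is a valuation that agrees with $\theta_u$ at all pinned holes.

**Lemma 9.** Suppose that $P$ meets every set emitted at a proper subterm of $t$. Then:

1. the step of $u$ is the only admissible step yielding $u$'s typing of $t$ iff $P$ meets every set emitted at $t$ by (L2) or (L4);
2. in that case, the $P$-valuations of $G_t$ give exactly the typings in $T(t)$.

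*Proof.* We use induction on $t$. By the induction hypothesis, the $P$-valuations of each $G_i$ give exactly $T(t_i)$.

By Lemma 6 and (G2), a unifying valuation agrees with $\theta_u$ at a hole $n$ iff their images agree at all holes reachable from $[n]$. So (L1) makes $P$-valuations correspond to $P$-valuations. By (G2) again, (L3) imposes exactly the annotations of $s$ at the own sites of $t$.

In cases 1–4, the $P$-valuations of $H_t$ therefore correspond bijectively to the admissible steps. Two of them yield the same typing iff they agree at the holes reachable from the outer roots. So the step of $u$ is unique iff all other holes are pinned, which is (1). Restricting valuations to $G_t$ gives (2).

In case 5, suppose first that $P$ misses a set emitted by (L2). Some coincident hole $n$ is then unpinned. Change $\theta_u(n)$ to another of the choices in Lemma 8(2). The result is still a $P$-valuation of $G^\circ$. Together with $u$'s type argument, it forms a second admissible step yielding the same typing. Both sides of (1) are false, and (2) is vacuous.

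Otherwise all holes replaced by (L2) were pinned, so replacing them does not change the tuples given by $P$-valuations. No remaining hole is coincident for the step of $u$. This has two consequences.

First, $b$ is free in no $\theta_u(n)$ with $n$ a remaining hole. So the map of Lemma 8 leaves the values of pinned holes unchanged, whatever the type argument is. It therefore sends the admissible steps *onto* the $P$-valuations of $H_t$. For surjectivity, use the preimage $\theta(n)=\eta(n)$.

Second, the valuation of $H_t$ that comes from $u$ has only one preimage.

Hence the step of $u$ is unique iff no other $P$-valuation of $H_t$ has the same values at the outer roots. We conclude as in cases 1–4. ∎

*Proof of Thm 3.* Let $P\supseteq\mathrm{Crit}(u)$. If $P$ meets every emitted set, Lemma 9 shows that all steps of $u$ are unique. Every hole of the final graph is pinned, so $|T(s)|=1$. By Lemma 7, $s$ is correct. This proves (2).

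Suppose that $P$ misses an emitted set. If it misses one emitted by (L2) or (L4), apply Lemma 9(1) at a lowest subterm where this happens. Otherwise the final graph has an unpinned hole, and $|T(s)|>1$ by Lemma 9(2). In both cases $s$ is incorrect by Lemma 7.

Now let $P$ be any set with $u|P$ correct. Then $u|(P\cup\mathrm{Crit}(u))$ is correct, so $P\cup\mathrm{Crit}(u)$ meets every emitted set. A critical binder site enters no label, because its root in case 3 is a tree without holes. So $P$ itself meets every emitted set. This proves (1).

The construction creates at most one hole per site, and unification does not increase the number of holes. Each hole is emitted at most once, so $|\mathcal C(u)|\le N$. Each subterm and each replacement in (L2) adds $O(|u|)$ nodes, and all values of $\theta_u$ are subtrees of types in $u$, up to renaming. The construction thus takes polynomial time. ∎

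### 4.5 Proof of the parsing theorem

Declare all variables whose binders are annotated in $s$. Proceeding bottom-up, build and store $H_t$. In a copy of it, unify the root of each annotated own site with the syntax tree of its annotation, and let $G_t$ be the part reachable from the outer roots.

By induction, using Lemmas 6 and 8, the valuations of $G_t$ give exactly $T(t)$, and a failure means that $T(t)$ is empty. In total $O(|s|^2)$ nodes are created, so this phase takes time polynomial in $|s|$. If every binder is annotated, there are no open variables and the construction cannot get stuck. This proves the second part of Thm 5.

Under the hypothesis of the first part, the construction does not fail, and it does not get stuck by Lemma 8(3). If $G_s$ has a hole, report ambiguity. Otherwise descend through $s$, maintaining the typing of the current subterm $t$, which is common to all completions.

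At $t$ we know the values in $H_t$ of the outer roots and of the roots of annotated own sites.

- If some hole is reachable from none of these roots, changing its value gives a second admissible step. Report ambiguity.
- Otherwise (G2) shows that the known values determine the valuation. Compute it by reading the known types down the graph. In case 5, report ambiguity if some hole is coincident.
- If nothing has been reported, the admissible step is unique. Record its types at the own sites of $t$ and continue with its premises.

Lemma 7 justifies each report. If there is none, all steps are forced, and the recorded types form the only completion. Every type written out during the descent is, up to renaming, a subtree of a type in $u$. So the time is polynomial in $|u|$. ∎

## 5 The Price of Critical Binders

### 5.1 The statements of the lower bounds

Fix a signature containing base types $A$ and $B$, a product $\times$, and the rank-one constants

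$$\mathsf a:A,\qquad \mathsf b:B,\qquad \mathsf{any}:\forall\alpha.\,\alpha,\qquad \mathsf{eq}:\forall\alpha.\,\alpha\to\alpha\to A,$$

together with $\mathsf{pair}$, $\mathsf{fst}$ and $\mathsf{snd}$ at their usual types.

**Thm 10 (Computable printers).** Let $k\ge1$, and let $\Pi$ be a computable function that returns a correct printing for every typed term with $k$ critical binders. Then there is a typed term $u$ with $\mathrm{crit}(u)=k$ and $\mathrm{opt}(u)=0$ such that $\Pi(u)$ has at least $k$ annotations.

Thus Corollary 4(3) is tight. No computable printer achieves $(1-\varepsilon)\,\mathrm{crit}(u)+f(\mathrm{opt}(u))$ annotations, for any $\varepsilon>0$ and any function $f$. Also, when $\mathrm{opt}(u)=0$, the only minimal correct printing is the unannotated one. So minimal printing is uncomputable already for terms with one critical binder.

One might hope to escape by giving up uniqueness and asking only that a particular parser return the intended term. For efficient parsers this does not help.

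**Thm 11 (Efficient parsers).** Assume NP ⊄ P/poly. Let $R$ be a deterministic algorithm, $p$ a polynomial and $k\ge1$. Then there is a typed term $u$ with $\mathrm{crit}(u)=k$ and $\mathrm{opt}(u)=0$ such that $R$ returns $u$ within $p(|u|)$ steps on no printing of $u$ with fewer than $k$ annotations.

In both theorems, $u$ has only quantifier-free type arguments, and its types have rank at most two.

### 5.2 Proof development

A *system* is a finite set of equations $l_i=r_i$ between expressions

$$e::=A\mid B\mid e\times e\mid F_j(e,e,e),$$

with unknowns $F_1,\dots,F_m$. A *solution* gives each $F_j$ a System F type $\rho_j$ over $\{\alpha_1,\alpha_2,\alpha_3\}$ so that all equations hold when $F_j(\tau_1,\tau_2,\tau_3)$ is read as $\rho_j[\bar\tau/\bar\alpha]$.

Reducing such equations to type reconstruction goes back to Boehm [3] and Pfenning [18]. We need a reduction that preserves the number of solutions, has one critical binder, and shows nothing of the solution in its type.

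**Lemma 12.** From a system $E$ one can compute in polynomial time a term $g_E$ without annotations whose completions correspond bijectively to the solutions of $E$. Every completion has type $A$ and exactly one critical binder. The completion can be computed from the solution, and conversely, in time polynomial in the size of the completion.

*Proof.* Write $\mathsf{eq}(M,M')$ for $\mathsf{eq}[\bot]\,M\,M'$, and similarly for $\mathsf{pair}$, $\mathsf{fst}$ and $\mathsf{snd}$. Put

$$\langle M_1,\dots,M_n\rangle=\mathsf{pair}(M_1,\dots\mathsf{pair}(M_n,\mathsf a)\dots),\qquad x(M_1,M_2,M_3)=x[\bot]\,M_1\,[\bot]\,M_2\,[\bot]\,M_3 .$$

Translate expressions by $\lceil A\rceil=\mathsf a$, $\lceil B\rceil=\mathsf b$, $\lceil e\times e'\rceil=\mathsf{pair}(\lceil e\rceil,\lceil e'\rceil)$ and

$$\lceil F_j(e_1,e_2,e_3)\rceil=\mathsf{fst}\big(\mathsf{snd}^{j-1}(x(\lceil e_1\rceil,\lceil e_2\rceil,\lceil e_3\rceil))\big).$$

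Let

$$W=\Lambda\alpha_1.\lambda z_1.\,\Lambda\alpha_2.\lambda z_2.\,\Lambda\alpha_3.\lambda z_3.\ \langle\mathsf{any}[\bot],\dots,\mathsf{any}[\bot]\rangle,$$

with $m$ entries. Define

$$g_E=\Big(\lambda x.\ \mathsf{fst}\big\langle \mathsf a,\ x(\mathsf a,\mathsf a,\mathsf a),\ x(\mathsf b,\mathsf a,\mathsf a),\ x(\mathsf a,\mathsf b,\mathsf a),\ x(\mathsf a,\mathsf a,\mathsf b),\ \mathsf{eq}(\lceil l_1\rceil,\lceil r_1\rceil),\dots\big\rangle\Big)\ W,$$

with one $\mathsf{eq}$ entry per equation.

In any completion, $x$ has the type of $W$, which is of the form

$$\forall\alpha_1.\ \gamma_1\to\forall\alpha_2.\ \gamma_2\to\forall\alpha_3.\ \gamma_3\to\rho_1\times(\cdots\times(\rho_m\times A)),$$

with $\gamma_i$ over $\{\alpha_1,\dots,\alpha_i\}$. The four displayed calls of $x$ show that each $\gamma_i$ has both $A$ and $B$ as instances, so it is a tyvar. Hence $\gamma_1=\alpha_1$. The third call now excludes $\gamma_2=\alpha_1$, so $\gamma_2=\alpha_2$. The fourth call then gives $\gamma_3=\alpha_3$.

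It follows that the type arguments of every call of $x$ are the types of its term arguments. The type arguments of $\mathsf{eq}$, $\mathsf{pair}$, $\mathsf{fst}$ and $\mathsf{snd}$ are also determined by the types of their term arguments. So $\bar\rho$ determines all sites, and by induction $\lceil e\rceil$ has as its type the value of $e$ under $\bar\rho$. These types satisfy the typing rules iff $\bar\rho$ solves $E$.

The variable $x$ is critical, and the $z_i$ are not, since they are never used. ∎

We call an unknown $Z$ a *selector* if the system contains the equations

$$Z(A,A,B)=A,\qquad Z(B,B,A)=B .$$

Their solutions are exactly $Z=\alpha_1$ and $Z=\alpha_2$. Indeed, a type with both $A$ and $B$ as instances is a tyvar, and $\alpha_3$ fails.

Given systems $E_1,\dots,E_k$, consider the tuple $\langle g_{E_1},\dots,g_{E_k}\rangle$, with binders renamed apart. Each component has type $A$ in every completion. So the components can be completed independently, and the types at the sites outside them are fixed.

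*Proof of Thm 10.* Goldfarb [9] effectively reduces Hilbert's tenth problem to second-order unification over two constants and one binary symbol, with unknowns of arity at most three. The halting problem is Diophantine [15]. So from a program and an input we can compute a system that has a solution built from $A$, $B$, $\times$ and tyvars iff the program halts. Unknowns of smaller arity are padded with arguments $A$.

Allowing arbitrary System F types does not change solvability. To see this, replace every maximal subtree whose head is not $A$, $B$, $\times$ or a tyvar by $A$. This operation commutes with substitution, so it maps solutions to solutions.

For a system $E$, let $E^+$ consist of a new selector $Z$ and the equations

$$Z(l_i,A,A)=Z(r_i,A,A)\quad\text{for all }i,\qquad Z\big(A,F_j(B,B,B),A\big)=A\quad\text{for all }j .$$

If $Z=\alpha_2$, the first group is trivial and the second forces $F_j=A$ for all $j$. Call this the *default* solution. If $Z=\alpha_1$, the first group is $E$ and the second is trivial. So $E^+$ has a solution other than the default iff $E$ is solvable.

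For a program $d$ and $1\le i\le k$, let $E_{d,i}$ be solvable iff $d$ halts on $i$. Let $u_d$ be the completion of $\langle g_{E_{d,1}^+},\dots,g_{E_{d,k}^+}\rangle$ given by the default solutions. It is computable from $d$ and has $k$ critical binders.

By Kleene's recursion theorem, there is a program $d$ that, on input $i$, computes $\Pi(u_d)$ and halts iff the $i$-th component contains no annotation.

Suppose that some component $i$ contains no annotation. Then $d$ halts on $i$, so that component has a second completion. Substituting it into $u_d$ gives a second completion of $\Pi(u_d)$, a contradiction. Hence each of the $k$ components contains an annotation. But then $d$ halts on no $i\le k$, so each component has only its default completion, and $\mathrm{opt}(u_d)=0$. ∎

*Proof of Thm 11.* For a CNF formula $\varphi$ in variables $X_1,\dots,X_m$, define a system $E_\varphi$ with selectors $F_1,\dots,F_m$, reading $\alpha_1$ as true. For each clause, start with $e=B$. Replace $e$ by $F_j(A,e,A)$ for each literal $X_j$, and by $F_j(e,A,A)$ for each literal $\neg X_j$. Then add the equation $e=A$, which holds iff the clause is satisfied. The solutions of $E_\varphi$ are thus the satisfying assignments of $\varphi$. The corresponding completions have size polynomial in $|\varphi|$.

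Suppose that the theorem fails for $R$, $p$ and $k$. Let $U$ be the set of formulas of bit length $n$ with exactly one satisfying assignment. For a $k$-element set $K\subseteq U$, form the tuple of the terms $g_{E_\varphi}$, $\varphi\in K$, in lexicographic order. It has a unique completion $u_K$, with $\mathrm{crit}(u_K)=k$ and $\mathrm{opt}(u_K)=0$.

So $R$ recovers $u_K$, within the time bound, from a printing with fewer than $k$ annotations. This printing leaves the component of some $\varphi\in K$ unannotated. We then say that $K\setminus\{\varphi\}$ *helps* $\varphi$.

If $H$ helps $\varphi$, we can find the satisfying assignment of $\varphi$ in polynomial time from $H$ and the satisfying assignments of its members. These determine the types of $u_{H\cup\{\varphi\}}$ at all sites outside the component of $\varphi$. Since $k$ is fixed, there are polynomially many ways to annotate fewer than $k$ of those sites. For each, run $R$ with a polynomial clock, read an assignment off its output, and test it.

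Now let $V\subseteq U$ have $v\ge k$ elements. Each $k$-element subset of $V$ gives a different pair of a set and a formula that it helps. So some $(k-1)$-element set $H\subseteq V$ helps at least

$$\binom vk\Big/\binom v{k-1}=\frac{v-k+1}{k}$$

formulas of $V\setminus H$. Removing $H$ and these formulas removes at least $v/k$ elements. Starting from $V=U$, fewer than $k$ formulas remain after $O(kn)$ rounds.

Take as advice the chosen sets $H$ and the remaining formulas, all with their satisfying assignments. This advice has polynomial size, and with it we can solve every formula in $U$ in polynomial time.

Valiant and Vazirani [23] give a randomized polynomial-time reduction that keeps unsatisfiable formulas unsatisfiable and makes satisfiable ones uniquely satisfiable with inverse polynomial probability. Compose it with our procedure, test the resulting assignments, repeat, and fix the random bits [1]. This gives polynomial-size circuits for SAT, contrary to the assumption. ∎

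## 6 Related Work and Conclusion

The specification of correct printing comes from Kappelmann et al. [12], and the reverse greedy algorithm from Smolka, Blanchette et al. [2, 21]. Their sets are indexed by the tyvars of a most general completion. Our construction needs no such completion, and adds sets for coincidences, which do not arise in rank one.

The syntax with placeholders is that of partial type reconstruction, shown undecidable by Boehm [3] and Pfenning [18]. Those results concern the existence of a completion. A printer already has one, which is why Thm 10 needs the default solution. The closest positive result is by Fujita and Schubert [7], who prove type inference decidable when binders are annotated and type arguments are holes. Thm 5 gives a polynomial bound for typability in that setting. It also admits unannotated non-critical binders and decides uniqueness.

The principle that polymorphically used parameters should be annotated is familiar from semi-explicit polymorphism [8] and MLF [14]. Our test for being stuck is related to the label discipline of [8], which refuses to instantiate a polytype shared with the environment. MLF also infers where abstractions and instantiations go, using richer types, so it solves a different problem. Thms 10 and 11 show that, in our syntax, the number of annotations required by this principle is optimal in the worst case. The counting argument for Thm 11 is modeled on Ko's proof that P-selective sets have small circuits [13].

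Local type inference [11, 19], the calculus of Jay and Peyton Jones [10] and Fresco [22] omit type arguments according to specific rules of propagation. Omnidirectional inference [17] defines known types by a uniqueness condition. Several of these systems can omit the annotation on a critical binder when the context supplies its type. This combines with our results: restoring annotations common to all completions does not affect correctness, and Thm 5 applies once the critical ones are restored. Type slicing [4] computes minimal program fragments that explain a type under bidirectional rules, which differs from excluding all other completions.

**Conclusion.** Correct printing in System F with placeholders is a covering problem once the critical binders are annotated. The resulting loss of one annotation per critical binder is unavoidable in the worst case, for computable printers and, unless NP ⊆ P/poly, for efficient parsers. Our lower bounds use each critical variable several times. We leave open whether minimal printing is computable when every critical variable occurs only once.
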